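# Kernel Interpolation on Spheres with Bounded Condition Numbers and Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schaback's uncertainty relation is commonly taken to mean that a kernel interpolant can be accurate only if its kernel matrix is ill-conditioned. We prove that this reading is false on every sphere $\mathbb S^d$, $d\ge2$. There is a scale of positive definite zonal kernels for which any quasi-uniform set of $n$ sites can be enlarged to $O(n)$ sites with two properties. The kernel matrix has bounded condition number, and the interpolation error is at most a constant times the error of best polynomial approximation of degree $cn^{1/d}$. No regularization, preconditioning or multilevel correction is used. We also show that the classical kernels cannot achieve this on any sites, and that localized kernels cannot in general achieve it without added sites. As an application, distributed kernel interpolation of noisy data attains the minimax rate while solving only uniformly well-conditioned systems.

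## 1. Introduction

Many measurements in the earth and planetary sciences are attached to scattered points of a sphere. A standard model for such data $D=\{(x_i,y_i)\}_{i=1}^{N}\subset\mathbb S^d\times\mathbb R$ is
$$y_i=f^*(x_i)+\varepsilon_i, \tag{1.1}$$
where the $\varepsilon_i$ are independent, centered and bounded by $M$. Given a positive definite zonal kernel $\phi$ and a set $X$ of sites, the kernel interpolant of a vector $\mathbf y$ of values is
$$I_X\mathbf y(z)=\sum_{x\in X}a_x\phi(z\cdot x),\qquad \Phi_X\mathbf a=\mathbf y,\qquad \Phi_X=(\phi(x\cdot x'))_{x,x'\in X}. \tag{1.2}$$

For kernels of Sobolev type the accuracy of (1.2) is well understood [22], and it comes with a rapidly growing condition number. Schaback's *uncertainty relation* [23, 24] ties the two together. Shrinking the kernel with the mesh bounds the condition number but destroys convergence. For rescaled Sobolev kernels, Avesani, Iske, Multerer and Wenzel [1] recently showed that single-scale methods pay for their convergence rates with polynomially growing condition numbers.

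The known remedies all depart from (1.2). One may regularize [9, 13], pass to a Lagrange-type basis [10, 12], correct residuals over many scales [15], or give up interpolation [17, 27]. Lin, Sun and Wang [16] proposed *distributed kernel interpolation* (DKI), which averages interpolants built on disjoint quasi-uniform blocks. They obtained the mean squared error $O(N^{-2\gamma/(6\gamma+d+2)})$ for targets of smoothness $\gamma$. Their local matrices are better conditioned than the global one, but the local condition numbers still tend to infinity.

This paper asks whether the conflict is real: can (1.2) itself be optimally accurate and uniformly well-conditioned? On a Euclidean lattice it can, through the Strang–Fix conditions [5, 26]. Those conditions rest on Poisson summation, and a sphere of dimension $d\ge2$ has no fine lattices. We show that the answer is nevertheless yes in every dimension (Theorem 3.1). To our knowledge, no earlier scheme of the form (1.2) on $\mathbb S^d$, $d\geq 2$, was known to converge with bounded condition numbers, at any rate. We then obtain the minimax rate $N^{-2\gamma/(2\gamma+d)}$ for DKI with bounded local condition numbers (Corollary 3.5).

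Section 2 gives two uncertainty relations that any solution has to avoid. Section 3 describes the method and states the main results. Section 4 constructs the sites by means of quadrature rules, and Section 5 contains the remaining proofs.

## 2. Uncertainty Relations for Prescribed Kernels and Prescribed Sites

Throughout, $d\ge2$, $\sigma$ is surface measure on $\mathbb S^d$, and $\|\cdot\|_p$ is the norm of $L^p(\sigma)$. Let $\mathbb H_k$ be the space of spherical harmonics of degree $k$, with reproducing kernel $Z_k(x\cdot y)$, and let $f_k$ be the projection of $f$ onto $\mathbb H_k$. We put
$$\mathcal P_s=\bigoplus_{k\le s}\mathbb H_k,\qquad E_s(f)=\inf_{p\in\mathcal P_s}\|f-p\|_\infty,\qquad \|f\|_{H^\gamma}^2=\sum_k(1+k)^{2\gamma}\|f_k\|_2^2 .$$

A positive definite zonal kernel is a continuous function $\phi=\sum_k\hat\phi_kZ_k$ with $\hat\phi_k\ge0$. Its native norm is given by $\|f\|_\phi^2=\sum_k\hat\phi_k^{-1}\|f_k\|_2^2$. We write $I_Xf$ for the interpolant of $f|_X$, and $\operatorname{cond}$ for the spectral condition number. The mesh norm and separation radius of $X$ are
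$$h_X=\max_{z}\operatorname{dist}(z,X),\qquad q_X=\tfrac12\min_{x\ne x'}\operatorname{dist}(x,x'),$$
with $q_X=1$ if $|X|\le1$. The set is $\tau$-quasi-uniform if $h_X\le\tau q_X$.

Schaback's inequality says that the worst squared error at $z$ over the unit ball of the native space is at least $\lambda_{\min}(\Phi_{X\cup\{z\}})$. It holds for every kernel, including ours. However, a kernel with bounded condition numbers must change as $|X|$ grows, and its native ball changes with it. The inequality therefore does not decide what happens for a fixed target.

The next two statements do concern a fixed target, the constant function. The first is a spherical counterpart of the lower bounds in [1, 23]. It covers Matérn and Wendland kernels at every scale.

**Proposition 2.1.** *Let $\gamma>d/2$, $0<\delta\le1$, and $A^{-1}\le(1+\delta k)^{2\gamma}\hat\phi_k\le A$ for all $k$. Then every nonempty finite set $X$ satisfies*
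$$\operatorname{cond}(\Phi_X)\,\|1-I_X1\|_1\ge c(A,\gamma,d)>0 .$$

The second shows that changing the kernel alone is not enough.

**Proposition 2.2.** *There are sets $Y_L$, $L\in\mathbb N$, with $h_{Y_L}\sim q_{Y_L}\sim1/L$ and the following property. Let $\phi_L$ be any positive definite zonal kernels with*
$$\phi_L(1)=1,\qquad|\phi_L(x\cdot y)|\le C(1+L\operatorname{dist}(x,y))^{-2d-2},\qquad|\nabla_x\phi_L(x\cdot y)|\le CL .$$
*If $\operatorname{cond}(\Phi_{Y_L})$ is bounded, then $\liminf_L\|1-I_{Y_L}1\|_\infty>0$.*

## 3. Well-Conditioned Kernel Interpolation

A *filter* is a real, smooth, compactly supported function on $[0,\infty)$ that is constant near $0$. For a filter $\eta\ge0$ we use the kernels
$$\phi_L=L^{-d}\sum_k\eta(k/L)Z_k. \tag{3.1}$$

If (1.2) reproduces constants, then $X$ carries a quadrature rule that is exact in every degree present in $\phi_L$. If $\Phi_X$ is well-conditioned, then the evaluations at $X$ are uniformly independent on those same degrees. The standard theory provides the first property for sites that are dense relative to $1/L$ [20], and the second for sites that are sparse [19]. Quadrature rules with few nodes are known on $\mathbb S^2$ [7, 28], but a node count does not bound the smallest eigenvalue. We obtain both properties in three steps.

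- *Step 1. Periodic model.* Find a periodic set in $\mathbb R^d$ that has both properties and on which values and gradients together determine a band-limited function.
- *Step 2. Patching.* Cut the sphere into finitely many almost flat cells and put a copy of the model in each. Fill a layer of width $O(1/L)$ around the cuts and the prescribed sites with a fine net. This net can be arranged to cost arbitrarily little bandwidth.
- *Step 3. Correction.* Move the model sites slightly, so that the quadrature rule becomes exact.

**Theorem 3.1.** *For every $d\ge2$ there are a filter $\eta$ with $0\le\eta\le1$ and constants $c,C>0$ with the following property. For every finite set $Y\subset\mathbb S^d$ and every $L\ge C/q_Y$ there is a set $X\supset Y$ such that interpolation with the kernel (3.1) satisfies:*

1. *$c/L\le q_X\le h_X\le C/L$, so that $|X|\sim L^d$.*
2. *All eigenvalues of $\Phi_X$ lie in $[c,C]$.*
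3. *$I_Xp=p$ for all $p\in\mathcal P_{cL}$, and the Lebesgue constant of $I_X$ is at most $C$.*
4. *For every continuous $f$ and every $\gamma>d/2$,*
$$\|f-I_Xf\|_\infty\le C\,E_{cL}(f),\qquad\|f-I_Xf\|_2\le C_\gamma|X|^{-\gamma/d}\|f\|_{H^\gamma}.$$

*For $d\le5$ one may take any filter $0\le\eta\le1$ that equals $1$ on $[0,1]$ and is supported in $[0,b_d)$, where $b_d^2=\frac{6(d+1)}{d(d+2)}$. The constants then depend on $\eta$. On $\mathbb S^2$ we have $b_2=3/2$.*

If $Y$ is quasi-uniform, we may take $|X|=O(|Y|)$. The rate $|X|^{-\gamma/d}$ is that of the Kolmogorov widths of the unit ball of $H^\gamma$. It is therefore optimal, and one scheme attains it for all $\gamma>d/2$.

**Remark 3.2.** One may insist that all $\hat\phi_k$ be positive. Adding $e^{-L}$ times a fixed Sobolev kernel to $\phi_L$ changes $\Phi_X$, and the operator $I_X$ on continuous functions, by $O(L^de^{-L})$. The eigenvalue bounds and all Sobolev rates survive.

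**Remark 3.3.** The constants in Theorem 3.1 come from compactness arguments. They are not explicit and may be very large. We make no claim about numerical performance at moderate $L$.

We now turn to the noisy model (1.1). For disjoint blocks $\Lambda_1,\dots,\Lambda_m$ of inputs, all of the same size, the DKI estimator of [16] is
$$\overline f_D=\frac1m\sum_{j=1}^mI_{\Lambda_j}\mathbf y .$$

**Theorem 3.4.** *Let $X$ and $\phi_L$ be as in Theorem 3.1 with $Y=\varnothing$, and let $f^*\in H^\gamma$ with $\gamma>d/2$.*

*(a) If the blocks are disjoint rotated copies of $X$, then*
$$\mathbf E\|\overline f_D-f^*\|_2^2\le C\big(L^{-2\gamma}\|f^*\|_{H^\gamma}^2+M^2/m\big). \tag{3.2}$$

*(b) Let the inputs form an arbitrary $\tau$-quasi-uniform set $\Lambda$ of $N$ points, and let $1\le m\le c_\tau NL^{-d}$. Then $\Lambda$ contains $m$ disjoint blocks of size $|X|$, chosen independently of the outputs, for which (3.2) holds with the additional term $CL^2N^{-2/d}\|f^*\|_{H^\gamma}^2$.*

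*(c) The additional term in (b) disappears if the interpolant on each block is formed from kernels centered at a suitable rotated copy of $X$.*

*Here $C$ depends only on $d,\gamma,\tau$, and $c_\tau>0$ depends only on $d,\tau$. In all three cases the condition numbers of the local matrices are bounded in terms of $d$.*

Choosing $L\sim N^{1/(2\gamma+d)}$ and $m\sim NL^{-d}$ gives the minimax rate of nonparametric regression [25].

**Corollary 3.5.** *With this choice, and with uniformly bounded local condition numbers,*
$$\mathbf E\|\overline f_D-f^*\|_2^2\le C\big(M^2+\|f^*\|_{H^\gamma}^2\big)N^{-\frac{2\gamma}{2\gamma+d}}$$
*in cases (a) and (c) for every $d\ge2$, and in case (b) for $d=2$.*

In cases (b) and (c) the blocks use a fixed fraction of the data.

## 4. Independent Sites via Quadrature Rules

From now on we measure distances by $\varrho(x,y)=L\operatorname{dist}(x,y)$. A set is *$r$-separated* if its mutual $\varrho$-distances are at least $r$. It is *$r$-dense* if every point of the sphere is within $\varrho$-distance $r$ of it. Constants never depend on $L$, and $L$ is taken sufficiently large in terms of the fixed parameters.

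### 4.1. Localized kernels and independent sets

For compact $J\subset[0,\infty)$ put
$$\mathcal P_L(J)=\bigoplus_{k/L\in J}\mathbb H_k,\qquad J^\alpha=\{s\ge0:\operatorname{dist}(s,J)\le\alpha\}.$$
The product of an element of $\mathbb H_k$ with a polynomial of degree $s$ has degree at most $k+s$, and it is orthogonal to $\mathbb H_j$ for $j<k-s$. Hence
$$\mathcal P_L(J)\cdot\mathcal P_{\alpha L}\subset\mathcal P_L(J^\alpha). \tag{4.1}$$

For a filter $a$ let $K_a(x,y)=L^{-d}\sum_ka(k/L)Z_k(x\cdot y)$. The standard localization estimate [4, Lemma 3.3] (see also [21]) gives
$$L^{-j}|\nabla_x^jK_a(x,y)|\le C_{a,A}(1+\varrho(x,y))^{-A},\qquad j=0,1,2,\quad A>0. \tag{4.2}$$

Let $\check a(u)=(2\pi)^{-d}\int_{\mathbb R^d}a(|\xi|)e^{i\xi\cdot u}d\xi$. Uniformly for bounded $|u|=\varrho(x,y)$, we have the Mehler–Heine limit
$$K_a(x,y)-\check a(u)\to0\qquad(L\to\infty). \tag{4.3}$$
Indeed, $Z_k(1)=(2\pi)^{-d}|\mathbb S^{d-1}|k^{d-1}(1+o(1))$, and $Z_k(\cos\vartheta)/Z_k(1)$ is the mean of $(\cos\vartheta+i\zeta_1\sin\vartheta)^k$ over $\zeta\in\mathbb S^{d-1}$. Up to $o(1)$, $K_a$ is thus a Riemann sum for $\check a$ in polar coordinates.

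For an $r$-separated set $X$,
$$\sup_z\sum_{x\in X}(1+\varrho(z,x))^{-d-1}\le C_r,\qquad\int(1+\varrho(z,x))^{-d-1}d\sigma(z)\le CL^{-d}, \tag{4.4}$$
and the tails of these sums and integrals are uniformly small. If $a=1$ on $J$, then $f=L^d\int K_a(\cdot,y)f(y)\,d\sigma(y)$ for $f\in\mathcal P_L(J)$. It follows from (4.2) and (4.4) that, for fixed $B$ and $f\in\mathcal P_{BL}$,
$$\sum_{x\in X}\sup_{\varrho(z,x)\le1}|L^{-j}\nabla^jf(z)|^p\le CL^d\|f\|_p^p,\qquad j\le2,\quad p=1,2. \tag{4.5}$$

Fix a nonnegative filter that is supported in $[0,1]$ and equals $1$ on $[0,1/2]$. Normalizing its kernel at scale $\alpha L$ gives, for $0<\alpha\le1$, polynomials $\psi_{x,\alpha}\in\mathcal P_{\alpha L}$ with
$$\psi_{x,\alpha}(x)=1,\qquad|\psi_{x,\alpha}|+L^{-1}|\nabla\psi_{x,\alpha}|\le C_A(1+\alpha\varrho(\cdot,x))^{-A},$$
where $C_A$ does not depend on $\alpha$.

**Definition 4.1.** A set $X$ is *$J$-independent* if for every $x\in X$ there is $\ell_x\in\mathcal P_L(J)$ with $\ell_x(y)=\delta_{xy}$ on $X$ and $\|\ell_x\|_\infty\le C$.

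In the next lemma, the constant in each conclusion depends only on the constants and parameters in the hypothesis. Part (b) adapts Beurling's argument for adding a point to an interpolating set [2].

**Lemma 4.2.** *Let $0\in J$ and $0<\alpha,\beta\le1$.*

*(a) There is a constant $C_d$ such that every $(C_d/\alpha)$-separated set is $[0,\alpha]$-independent.*

*(b) Let $X_1$ be $J$-independent and let $X_2$ be $[0,\beta]$-independent. If they are disjoint and $X_1\cup X_2$ is $r$-separated, then $X_1\cup X_2$ is $J^{\alpha+\beta}$-independent.*

*(c) Let $v\in\mathbb S^d$, let $\mathcal T\subset\mathbb R$ be a fixed finite set, and suppose that $Lx\cdot v\in\mathcal T$ for all $x\in X$. If every slice $\{x\in X:Lx\cdot v=t\}$ is $[0,\beta]$-independent, then $X$ is $[0,\alpha+\beta]$-independent.*

*Proof.* (a) For large $C_d$, the matrix $\Psi=(\psi_{x,\alpha}(y))$ has unit diagonal and absolute off-diagonal row sums at most $1/2$. Take $\ell_x=\sum_y(\Psi^{-1})_{xy}\psi_{y,\alpha}$.

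(b) We first show that if $\varrho(p,X_1)\ge r$, then some $g\in\mathcal P_L(J^\alpha)$ satisfies $g|_{X_1}=0$, $g(p)=1$ and $\|g\|_\infty\le C$.

Put $m_x=\ell_x\psi_{x,\alpha/2}$ for $x\in X_1$. The function $g_0=1-\sum_xm_x$ is bounded and vanishes on $X_1$. If $|g_0(p)|\ge1/2$, take $g=g_0/g_0(p)$. Otherwise $\sum_x|m_x(p)|>1/2$. By decay and separation, $|m_x(p)|\ge c$ for some $x$, and we take
$$g(z)=\frac{m_x(z)(1-x\cdot z)}{m_x(p)(1-x\cdot p)}.$$
This vanishes on all of $X_1$. It is bounded because $L^2(1-x\cdot z)\sim\varrho(x,z)^2$, and it lies in $\mathcal P_L(J^\alpha)$ by (4.1).

For $p\in X_2$, multiply $g$ by the function $\ell_p$ of $X_2$. For $p\in X_1$, exchange the roles of the two sets. In both cases (4.1) puts the product in $\mathcal P_L(J^{\alpha+\beta})$.

(c) Let $t_x=Lx\cdot v$, and let $\ell_x$ be the function given for the slice containing $x$. Use
$$\ell_x(z)\,\psi_{x,\alpha/2}(z)\prod_{t\in\mathcal T\setminus\{t_x\}}\frac{Lz\cdot v-t}{t_x-t}.$$
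The last product has bounded degree and is $O((1+\varrho(z,x))^{|\mathcal T|})$. The decay of $\psi_{x,\alpha/2}$ absorbs this growth. ∎

We also need a simple case of Jaffard's theorem [14].

**Lemma 4.3.** *Let $\Phi$ be a matrix indexed by an $r$-separated set, with $|\Phi_{xy}|\le C(1+\varrho(x,y))^{-2d-2}$ and $\|\Phi^{-1}\|\le C$. Then $\|\Phi^{-1}\|_{\ell^\infty\to\ell^\infty}\le C'$.*

*Proof.* Fix $y$ and $0<\theta\le1$. Let $\Omega$ be diagonal with entries $\Omega_x=(1+\theta\varrho(x,y))^{d+1}$. Then $|\Omega_x/\Omega_{x'}-1|\le\theta(1+\varrho(x,x'))^{d+1}$, so $\|\Omega\Phi\Omega^{-1}-\Phi\|\le C\theta$ by Schur's test. For a fixed small $\theta$ this gives $\|\Omega\Phi^{-1}\Omega^{-1}\|\le C$. Hence $|(\Phi^{-1})_{xy}|\le C/\Omega_x$, and (4.4) applies. ∎

### 4.2. Periodic models

**Definition 4.4.** A *model* consists of the following data:

- a finite union $\Xi\subset\mathbb R^d$ of cosets of a lattice;
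- periodic nonzero real weights $(w_u)_{u\in\Xi}$;
- a bounded, relatively open set $U\subset[0,\infty)$, and a compact set $J\subset U$ containing $0$.

They must satisfy three conditions.

- **(M1)** The Fourier transform of $\sum_uw_u\delta_u-1$ vanishes on $\{|\xi|\in U\}$.
- **(M2)** Let $f$ be bounded, with spectrum in a compact subset of $\{|\xi|\in U\}$. If $f$ and $\nabla f$ vanish on $\Xi$, then $f=0$.
- **(M3)** Let $c\in\ell^\infty(\Xi)$. If the Fourier transform of $\sum_uc_u\delta_u$ vanishes near $\{|\xi|\in J\}$, then $c=0$.

**Proposition 4.5.** *A model exists in every dimension $d\ge2$. For $d\le5$ and every $s>0$ there is one with $J=[0,s]$ and $U=[0,b_ds)$.*

*Proof.* Let $\Gamma$ be a lattice, and let $\Gamma^\circ=\{u:u\cdot\Gamma\subset2\pi\mathbb Z\}$. We look for $\Xi=\bigcup_{j=1}^n(u_j+\Gamma^\circ)$. For $t\in\mathbb R^d$ put
$$A_t=\{\lambda\in\Gamma:|t+\lambda|\in U\}.$$

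*Reduction to finite conditions.* It suffices to arrange the following.

(i) There are nonzero real $w_j$ with $\sum_jw_je^{-i\lambda\cdot u_j}=\operatorname{covol}(\Gamma^\circ)\,\delta_{\lambda,0}$ for all $\lambda\in A_0$.

(ii) For every $t$, no nonzero sum $\sum_{\lambda\in A_t}c_\lambda e^{i\lambda\cdot u}$ vanishes together with its gradient at all the $u_j$.

(iii) For every $t$, the matrix $(e^{-i\lambda\cdot u_j})$ with rows indexed by $\{\lambda\in\Gamma:|t+\lambda|\in J\}$ has rank $n$.

Indeed, (i) gives (M1) by Poisson summation. For $f$ as in (M2), Poisson summation on $u_j+\Gamma^\circ$ gives the identities of distributions
$$\sum_\lambda e^{i\lambda\cdot u_j}\hat f(\cdot+\lambda)=0,\qquad\sum_\lambda\lambda\,e^{i\lambda\cdot u_j}\hat f(\cdot+\lambda)=0 .$$
Near $t$, only the terms with $\lambda\in A_t$ contribute. By (ii) the constant coefficient matrix is injective, so $\hat f=0$ near $t$.

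For (M3), let $\Theta_j$ be the Fourier transform of the part of the measure on $u_j+\Gamma^\circ$. Then $\Theta_j(\cdot+\lambda)=e^{-i\lambda\cdot u_j}\Theta_j$. Therefore $\sum_je^{-i\lambda\cdot u_j}\Theta_j=0$ near $t$ whenever $|t+\lambda|\in J$. By (iii), each $\Theta_j$ vanishes near every $t$.

*The case $d\le5$.* Take $n=1$ and $u_1=0$. Let $\Gamma=A_d^*$ be the orthogonal projection of $\mathbb Z^{d+1}$ onto the hyperplane of zero coordinate sum. Its minimal squared length is $d/(d+1)$, and its squared covering radius is
$$\rho^2=\frac{d(d+2)}{12(d+1)};$$
see [8, Chapter 4]. For $d\le5$ we have $\rho^2<1/2$. Take $J=[0,\rho]$ and $U=[0,2^{-1/2})$. Then $A_0=\{0\}$, and (i) and (iii) hold.

Each $A_t$ has diameter less than $\sqrt2$. An integer vector with two coordinates differing by at least $2$ projects to a vector of length at least $\sqrt2$. After one of its points is translated to $0$, the set $A_t$ therefore consists of projections of indicator vectors of proper subsets, and these subsets form a chain. Such points are affinely independent, which is (ii). Rescaling gives the assertion, since $b_d=2^{-1/2}/\rho$.

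*Arbitrary $d$.* We first find $\Gamma$ and $U$ such that
$$|A_0|\le|A_t|\le2|A_0|\qquad\text{for all }t. \tag{4.6}$$
Let $a_1,\dots,a_d>0$ be algebraically independent over $\mathbb Q$. Let $\Gamma$ be generated by the vectors $\sqrt{a_i}\,e_i$, and put $\mathbb A=\sum_ia_i\mathbb Z$. The squared length of every vector of $\Gamma$ lies in $\mathbb A$.

We claim that for each $t=\sum_it_i\sqrt{a_i}\,e_i\notin\Gamma$ there is an index $i$ such that no two points $\xi$ and $\xi+\sqrt{a_i}\,e_i$ of $t+\Gamma$ both have squared length in $\mathbb A$. Suppose not. Subtracting the two squared lengths gives $g_i:=2a_it_i\in\mathbb A$ for every $i$. Expanding one of them then gives
$$\sum_i\frac{g_i^2}{4a_i}\in\mathbb A .$$
By algebraic independence, this is an identity between rational functions of $a_1,\dots,a_d$, in which the $g_i$ are integer linear forms. There is no pole along $a_i=0$, so $g_i=m_ia_i$ with $m_i\in\mathbb Z$. Now $\sum_im_i^2a_i/4\in\mathbb A$ forces every $m_i$ to be even. Thus $t\in\Gamma$, a contradiction.

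Let $\theta=(3/4)^{1/d}$ and
$$U=[0,B)\setminus\{|\lambda|:\lambda\in\Gamma,\ |\lambda|\ge\theta B\}.$$
Let $V$ be the volume of the ball of radius $B$ divided by $\operatorname{covol}\Gamma$. As $B\to\infty$ we have $|A_0|=(\frac34+o(1))V$ and $|A_t|\le(1+o(1))V$, uniformly in $t$. For $t\notin\Gamma$, pair the points of $t+\Gamma$ in the direction given by the claim. Each pair inside the annulus $\theta B\le|\xi|<B$ contributes at least one element to $A_t$. Hence $|A_t|\ge(\frac78-o(1))V$, uniformly in $t\notin\Gamma$. For $t\in\Gamma$ we have $|A_t|=|A_0|$. So (4.6) holds for large $B$.

Now put $n=|A_0|$ and choose $(u_1,\dots,u_n)$ generically. Up to translation there are finitely many sets $A_t$, and all minors below are real-analytic in the $u_j$. It therefore suffices to see that each required rank is attained for some choice of the points.

Distinct exponentials are linearly independent, so each matrix $(e^{-i\lambda\cdot u_j})_{\lambda\in A_t,\,j\le n}$ generically has rank $n$. For the same reason, all minors of order $n-1$ with rows $A_0\setminus\{0\}$ are generically nonzero. By Cramer's rule, the system in (i) has a unique solution with no zero entry. The solution is real because $A_0=-A_0$.

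For (ii), take linearly independent analytic functions $f$ and $g$. Then $f\nabla g-g\nabla f\not\equiv0$. Imposing a double zero at a suitable point therefore lowers the dimension of a space of analytic functions by at least two, or else reduces it to zero. Since $|A_t|\le2n$, some $n$ points leave only the zero function.

Finally, exhaust $U$ by increasing relatively open sets $U_\nu\ni0$ with compact closure in $U$. The set of $t$ for which the rows with $|t+\lambda|\in U_\nu$ have rank $n$ is open and $\Gamma$-periodic. These sets increase and cover the compact torus $\mathbb R^d/\Gamma$. Hence (iii) holds with $J=\overline{U_\nu}$ for some $\nu$. ∎

### 4.3. Exact quadrature rules with independent nodes

The following is the main result of this section.

**Theorem 4.6.** *Fix a model, a compact set $S\supset J$, and $0<\epsilon\le1$ with $S^{3\epsilon}\subset U$. There are $c,C>0$ such that for every finite $Y$ and every $L\ge C/q_Y$ there is a set $X\supset Y$ that is $c$-separated, $C$-dense and $J^{5\epsilon}$-independent. Moreover, there are weights $|\omega_x|\le C$ with*
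$$L^{-d}\sum_{x\in X}\omega_xf(x)=\int f\,d\sigma\qquad\text{for all }f\in\mathcal P_L(S). \tag{4.7}$$

The proof occupies the rest of the section. It uses Beurling's method of weak limits [2]; for sampling and interpolation on spheres, see also [18]. Moving nodes to obtain exactness, controlled by a Newton method or by a sampling inequality for gradients, is familiar from the theory of spherical designs [3, 6, 28].

**Cells.** Fix $B\ge1$ with $U\subset[0,B]$, and let $\delta=\min\{1/4,\epsilon/(2B)\}$. A *distorted model* is a set $T\Xi+u_0$ with weights $|\det T|w_u$, where the linear map $T$ has singular values in $[1-\delta,1]$. By a change of variables, it satisfies (M1) near $\{|\xi|\in S^{2\epsilon}\}$, (M2) for spectra contained in $\{|\xi|\in S^{2\epsilon}\}$, and (M3) with $J^\epsilon$ in place of $J$.

Choose a finite set $\mathcal V\subset\mathbb S^d$ such that the great spheres $v^\perp$, $v\in\mathcal V$, cut $\mathbb S^d$ into open cells of diameter at most $\delta$. Any sufficiently fine net will do. In each cell $Q$ choose a point $p_Q$, and identify the tangent space at $p_Q$ isometrically with $\mathbb R^d$. Let $\widetilde G$ consist of all points
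$$x=\exp_{p_Q}(u/L)\in Q,\qquad u\in\Xi,\quad|u|\le\delta L,$$
and give them the weights $b_x=w_u|\det D\exp_{p_Q}(u/L)|$. Within each cell these points are $r_0$-separated, for a fixed $r_0\le1$.

**The cutoff.** Let $W\ge1$ be a large parameter, let $L\ge10W$, and let $Y$ be $1$-separated. Until $W$ is fixed below, all constants are independent of $W$, $L$ and $Y$, and all limits as $W\to\infty$ are uniform in $L$ and $Y$. Put
$$\Sigma=Y\cup\bigcup_{v\in\mathcal V}v^\perp,\qquad\chi(x)=\min\big\{1,\max\{0,\varrho(x,\Sigma)/W-1\}\big\},$$
and let $G=\{x\in\widetilde G:\chi(x)>0\}$. The function $\chi$ is $1/W$-Lipschitz with respect to $\varrho$. The set $G\cup Y$ is $r_0$-separated.

**The fine net.** By [20, Theorem 4.1], there is $c_d>0$ such that every finite set of mesh norm at most $c_d/s$ carries a quadrature rule with nonnegative weights that is exact on $\mathcal P_s$. Fix $r\le r_0/10$ with $14rB\le\min\{1/2,c_d\}$.

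Extend $G\cup Y$ to a maximal $4r$-separated set, and then delete $G$. What remains is $13r$-dense. Indeed, a point at distance $5r$ from $x\in G$ is within $4r$ of a member of the maximal set, and that member cannot belong to $G$.

Put $\beta=\epsilon/(4|\mathcal V|)$. Greedy coloring labels the remaining points by $0,\dots,K-1$ so that points with the same label are $(C_d/\beta+2r)$-separated. The number $K$ depends only on $d,\beta,r$.

Consider each remaining point $z\notin Y$ that satisfies $\varrho(z,v^\perp)\le3W$ for some $v\in\mathcal V$. Assign it to one such $v$. Then move it by at most $r$, along the meridian through $v$, so that
$$Lz\cdot v\in\frac r{2K}\big(\operatorname{label}(z)+K\mathbb Z\big). \tag{4.8}$$
This is possible because the progression has step $r/2$, while $Lz\cdot v$ changes at a rate of at least $\cos(0.4)>1/2$.

Call the resulting set $\widetilde F$. It contains $Y$, is $2r$-separated and $14r$-dense, and has distance at least $3r$ from $G$. It carries weights $b'_z\ge0$ with
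$$L^{-d}\sum_{z\in\widetilde F}b'_zf(z)=\int f\,d\sigma\qquad(f\in\mathcal P_{BL}).$$
Testing with $\psi_{z,1/2}^2$ shows that $b'_z\le C$.

Let $F=\{z\in\widetilde F:\chi(z)<1\}$, so that $Y\subset F$. Define initial weights by
$$\omega^0_x=\chi(x)b_x\quad(x\in G),\qquad\omega^0_z=(1-\chi(z))b'_z\quad(z\in F).$$

**Passing to the limit.** Take a sequence of these constructions with $W\to\infty$, and points $p$ with $\varrho(p,\Sigma)\to\infty$. Use the coordinates $\pi_p(u)=\exp_p(u/L)$.

Along a subsequence, $p$ stays in one cell $Q$. Choose a period $o$ of the model at bounded distance from $L\exp_{p_Q}^{-1}(p)$. By Taylor's formula, along a further subsequence the maps
$$u\mapsto\pi_p^{-1}\exp_{p_Q}((o+u)/L)$$
converge locally uniformly to $Tu+u_0$, where $T$ has singular values in $[1-\delta,1]$. Thus $\widetilde G$, with its weights, converges locally to a distorted model $\Xi'$.

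By (4.3), $K_a(\pi_pu,\pi_pu')\to\check a(u-u')$ locally uniformly. By (4.2) and (4.4), sums and integrals of bounded quantities against $K_a$ pass to the limit. We call this procedure *blowing up at $p$*.

**Lemma 4.7.** *As $W\to\infty$,*
$$\Big|L^{-d}\sum_{x\in G\cup F}\omega_x^0f(x)-\int f\,d\sigma\Big|\le o(1)\|f\|_1\qquad(f\in\mathcal P_L(S)).$$

*Proof.* Let $a$ be a filter that equals $1$ on $S$ and is supported in $S^\epsilon$. The expression inside the absolute value is $\int fe\,d\sigma$, where
$$e(p)=\sum_{x\in\widetilde G}\chi(x)b_xK_a(p,x)+\sum_{z\in\widetilde F}(1-\chi(z))b'_zK_a(p,z)-1 .$$
Replacing $\chi(x)$ and $\chi(z)$ by $\chi(p)$ costs $O(1/W)$, because $\widetilde G$ is a union of a fixed number of separated sets. Since $\sum_zb'_zK_a(p,z)=1$, we obtain
$$e(p)=\chi(p)\Big(\sum_{x\in\widetilde G}b_xK_a(p,x)-1\Big)+O(1/W).$$
Along any sequence with $\chi(p)>0$ we can blow up at $p$. The sum then tends to $\sum_{u\in\Xi'}w'_u\check a(u)$, where $w'$ denotes the distorted weights. By (M1) this equals $\int\check a=1$. Hence $\|e\|_\infty\to0$. ∎

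Put $G^*=\{x\in G:\chi(x)\ge1/3\}$.

**Lemma 4.8.** *For large $W$ the set $G^*\cup F$ is $C$-dense, and every $f\in\mathcal P_L(S)$ satisfies*
$$\|f\|_1\le CL^{-d}\Big(\sum_{x\in G^*\cup F}|f(x)|+\sum_{x\in G^*}L^{-1}|\nabla f(x)|\Big). \tag{4.9}$$

*Proof.* We first show that, for large $W$,
$$\|g\|_\infty\le C\Big(\max_{G^*\cup F}|g|+\max_{G^*}L^{-1}|\nabla g|\Big)\qquad(g\in\mathcal P_L(S^\epsilon)). \tag{4.10}$$
Otherwise there is a sequence with $W\to\infty$ and $\|g\|_\infty=|g(p)|=1$ along which the bracket tends to zero.

Suppose that $\chi(p)\le1/2$. There is $z\in\widetilde F$ with $\varrho(z,p)\le14r$, and $z\in F$ for large $W$. Bernstein's inequality gives $|g(z)|\ge1-14rB\ge1/2$, which is impossible.

So $\chi(p)>1/2$ eventually, and we blow up at $p$. All points of $\widetilde G$ at bounded distance from $p$ eventually lie in $G^*$. A subsequence of $g\circ\pi_p$ converges in $C^1_{\rm loc}$ to a bounded function $g_\infty$ with $|g_\infty(0)|=1$. This function vanishes with its gradient on $\Xi'$. Let $a$ be a filter that equals $1$ on $S^\epsilon$ and is supported in $S^{2\epsilon}$. The reproducing formula passes to the limit and gives $g_\infty=\check a*g_\infty$. This contradicts (M2) and proves (4.10).

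Applying (4.10) to $\psi_{p,\epsilon}$ gives the density assertion. Applying it to $f\psi_{p,\epsilon}$ gives
$$|f(p)|\le C\sum_{x\in G^*\cup F}\frac{|f(x)|}{(1+\varrho(p,x))^{d+1}}+C\sum_{x\in G^*}\frac{L^{-1}|\nabla f(x)|}{(1+\varrho(p,x))^{d+1}} .$$
Integration in $p$ proves (4.9). ∎

**Lemma 4.9.** *For large $W$, one can obtain (4.7) by changing the weights $\omega^0$ by $o(1)$ and moving the points of $G^*$ by $o(1)$ in the metric $\varrho$. No other point moves.*

*Proof.* Let $E$ be $\mathcal P_L(S)$ with the $L^1$ norm. The unknown $\zeta$ consists of scalars $s_x$ for $x\in G^*\cup F$ and tangent vectors $u_x$ for $x\in G^*$. It carries the maximum norm. Set all other $s_x$ and $u_x$ to zero, and define $\mathcal F(\zeta)\in E^*$ by
$$\mathcal F(\zeta)f=L^{-d}\sum_{x\in G\cup F}(\omega_x^0+s_x)f\big(\exp_x(u_x/L)\big)-\int f\,d\sigma .$$
Lemma 4.7 says that $\|\mathcal F(0)\|=o(1)$. By (4.5),
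$$\|\mathcal F'(\zeta)-\mathcal F'(0)\|\le C_1\|\zeta\|\qquad(\|\zeta\|\le1).$$

The numbers $|\omega_x^0|$ are bounded below on $G^*$. Hence (4.9) says that $\|\mathcal F'(0)^*f\|\ge c_1\|f\|_1$ on $E$. By duality, every $e\in E^*$ equals $\mathcal F'(0)h$ for some $h$ with $\|h\|\le\|e\|/c_1$.

We now use Graves' iteration [11]. Put $\zeta_0=0$ and $\zeta_{k+1}=\zeta_k+h_k$, where $\mathcal F'(0)h_k=-\mathcal F(\zeta_k)$ and $\|h_k\|\le\|\mathcal F(\zeta_k)\|/c_1$. While the iterates lie in the ball of radius $\min\{1,c_1/(2C_1)\}$, we have $\|\mathcal F(\zeta_{k+1})\|\le\frac12\|\mathcal F(\zeta_k)\|$. For large $W$ they therefore remain in this ball. They converge to a zero of $\mathcal F$ of norm at most $2\|\mathcal F(0)\|/c_1$. ∎

Let $G'$ be the set $G$ after this motion.

**Lemma 4.10.** *For large $W$, the set $G'$ is $J^{3\epsilon}$-independent.*

*Proof.* Let $a$ be a filter that equals $1$ on $J^{2\epsilon}$ and is supported in $J^{3\epsilon}$. We claim that
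$$\max_{x\in G'}|c_x|\le C\Big\|\sum_{x\in G'}c_xK_a(\cdot,x)\Big\|_\infty .$$
Otherwise, take a sequence of counterexamples with $W\to\infty$ and $\max|c_x|=1$. Blow up at a node where the maximum is attained, assigning the coefficient zero to $\widetilde G\setminus G$. The displacements tend to zero, so we obtain a nonzero $c\in\ell^\infty(\Xi')$ with $\sum_uc_u\check a(\cdot-u)=0$. This contradicts (M3).

By the Hahn–Banach theorem, the functional $\sum_yc_yK_a(\cdot,y)\mapsto c_x$ is represented by a measure $\nu_x$ of total variation at most $C$. The function $\ell_x=\int K_a(p,\cdot)\,d\nu_x(p)$ has the required properties. ∎

*Proof of Theorem 4.6.* Fix $W$ so large that Lemmas 4.8–4.10 hold and all displacements are at most $r$. From now on, constants may depend on $W$. The set $X=G'\cup F$ contains $Y$, is $2r$-separated and $C$-dense, and satisfies (4.7) with bounded weights. It remains to prove independence.

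Let $F_v$ be the set of points of $F$ assigned to $v$. On $F_v$, the values $Lz\cdot v$ lie in the fixed finite set $\frac r{2K}\mathbb Z\cap[-4W,4W]$. By (4.8), points in the same slice have the same label, so each slice is $(C_d/\beta)$-separated. Parts (a) and (c) of Lemma 4.2 show that $F_v$ is $[0,2\beta]$-independent.

Add the sets $F_v$ to $G'$ one at a time, using Lemma 4.2(b) with $\alpha=2\beta$. The total increase in bandwidth is $4\beta|\mathcal V|=\epsilon$.

Every other point of $F$ is within $2W$ of $Y$. A ball of radius $2W$ contains at most $K'=K'(d,r,W)$ points of $F$. Take the constant in $L\ge C/q_Y$ so large that $Y$ is $(4W+2K'C_d/\epsilon)$-separated and all earlier lower bounds on $L$ hold. The remaining points then split into $K'$ classes, each containing at most one point from each ball around a point of $Y$.

By Lemma 4.2(a), each class is $[0,\epsilon/(2K')]$-independent. Adding the classes by Lemma 4.2(b), with $\alpha=\epsilon/(2K')$, costs another $\epsilon$. Hence $X$ is $J^{5\epsilon}$-independent. ∎

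## 5. Proofs

*Proof of Proposition 2.1.* Let $n=|X|$ and $s=n^{1/d}$. In the native space, $e=1-I_X1$ is the orthogonal projection of $1$ onto the functions vanishing on $X$. Also, $\langle g,1\rangle_\phi=\hat\phi_0^{-1}\int g\,d\sigma$. For every nonzero $g$ vanishing on $X$, it follows that
$$\int e\,d\sigma=\hat\phi_0\|e\|_\phi^2\ge\frac{(\int g\,d\sigma)^2}{\hat\phi_0\|g\|_\phi^2}.$$

Among $2n$ disjoint caps of radius $c/s$, at least $n$ miss $X$. Let $g$ be a sum of smooth bumps of height one on these caps. Then $\int g\,d\sigma\ge c$ and $\|\Delta^jg\|_2\le C_js^{2j}$ for all $j\geq0$. Hölder's inequality gives $\|g\|_\phi^2\le C(1+\delta s)^{2\gamma}$. Thus $\|e\|_1\ge c(1+\delta s)^{-2\gamma}$, which suffices when $\delta s\le1$.

Suppose that $\delta s>1$, and let $k_0$ be the largest integer with $\dim\mathcal P_{k_0}\le n/2$. The coefficient vectors that annihilate $\mathcal P_{k_0}$ form a space of dimension at least $n/2$. On this space, only the degrees $k>k_0$ contribute to the quadratic form of $\Phi_X$. Taking traces gives
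$$\lambda_{\min}(\Phi_X)\le2\sum_{k>k_0}\hat\phi_kZ_k(1)\le Cn(\delta s)^{-2\gamma}.$$
The constant vector gives $\lambda_{\max}(\Phi_X)\ge cn$. Hence $\operatorname{cond}(\Phi_X)\ge c(\delta s)^{2\gamma}$. ∎

*Proof of Proposition 2.2.* Let $u_0=(1/4,0,\dots,0)$, and let $\Xi_0$ be $\mathbb Z^d$ with the origin replaced by $u_0$. In the cap of radius $1$ about the north pole, take the image of $L^{-1}\mathbb Z^d$ under the exponential map. About the south pole, do the same with $L^{-1}\Xi_0$. Add points outside the two caps to obtain a quasi-uniform set $Y_L$.

Suppose that the condition numbers are bounded and that $\|1-I_{Y_L}1\|_\infty\to0$ along a subsequence. The diagonal entries of the matrices equal $1$, so $\lambda_{\min}\ge c$. By Lemma 4.3, the coefficients of $I_{Y_L}1$ are bounded.

Along a further subsequence, $\phi_L(\cos(|u|/L))$ converges locally uniformly to a continuous function $\varphi$ with the same decay. The coefficients near both poles converge as well. We obtain bounded sequences $a$ and $a'$ with
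$$\sum_{k\in\mathbb Z^d}a_k\varphi(\cdot-k)\equiv1\equiv\sum_{u\in\Xi_0}a'_u\varphi(\cdot-u).$$

The eigenvalue bound also passes to the limit, and gives $\sum_k\varphi(k)e^{-ik\cdot\xi}\ge c$. By Wiener's lemma, $\varphi|_{\mathbb Z^d}$ has a convolution inverse in $\ell^1$. In particular, $a$ is a nonzero constant sequence. Subtracting the two identities gives
$$a'_{u_0}\varphi(\cdot-u_0)=\sum_kb_k\varphi(\cdot-k),\qquad b_0=a_0\ne0 .$$
Restrict this identity to $\mathbb Z^d$ and apply the convolution inverse. This shows that $b\in\ell^1$ and $a'_{u_0}\ne0$.

The function $P(\xi)=\sum_kb_ke^{-ik\cdot\xi}/a'_{u_0}$ is continuous and periodic, and it equals $e^{-iu_0\cdot\xi}$ wherever $\hat\varphi(\xi)\ne0$. For every $\xi$ there is a $k$ with $\hat\varphi(\xi+2\pi k)\ne0$. Otherwise the periodization of $\varphi(u)e^{-i\xi\cdot u}$ would vanish identically, contrary to the lower bound above.

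The continuous function $P(\xi)e^{iu_0\cdot\xi}$ therefore takes its values in the countable set $\{e^{-2\pi iu_0\cdot k}:k\in\mathbb Z^d\}$, and so it is constant. It follows that $e^{-iu_0\cdot\xi}$ is $2\pi\mathbb Z^d$-periodic. This contradicts $u_0\notin\mathbb Z^d$. ∎

*Proof of Theorem 3.1.* Take a model from Proposition 4.5. Choose a filter $0\le\eta\le1$ that equals $1$ near $J$ and has support $S_0\subset U$. For $d\le5$, each filter described in the theorem qualifies if we take $s<1$ close to $1$ in Proposition 4.5.

Choose $0<\epsilon\le1$ so that $\eta=1$ on $J^{6\epsilon}$ and $S_0^{4\epsilon}\subset U$. Apply Theorem 4.6 with $S=S_0^\epsilon$. This gives $X$ and assertion 1.

The upper bound in assertion 2 follows from (4.2), (4.4) and Schur's test. For the lower bound, let $\mathbf a\in\mathbb R^X$ and put
$$g=\sum_{x\in X}a_x\ell_x\psi_{x,\epsilon}\in\mathcal P_L(J^{6\epsilon}).$$
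Then $g|_X=\mathbf a$, and (4.4) gives $\|g\|_2\le CL^{-d/2}|\mathbf a|$. By the reproducing property and the Cauchy–Schwarz inequality,
$$|\mathbf a|^2=\sum_xa_xg(x)\le\|g\|_2\Big(\sum_{k/L\in J^{6\epsilon}}\sum_{x,y}a_xa_yZ_k(x\cdot y)\Big)^{1/2}\le C|\mathbf a|\,(\mathbf a^T\Phi_X\mathbf a)^{1/2}.$$
This proves assertion 2.

Let $p\in\mathcal P_{\epsilon L}$. For fixed $z$, the function $x\mapsto p(x)\phi_L(z\cdot x)$ belongs to $\mathcal P_L(S)$ by (4.1). Since $\eta=1$ on $[0,\epsilon]$, the quadrature rule (4.7) gives
$$\sum_{x\in X}\omega_xp(x)\phi_L(z\cdot x)=L^d\int p(x)\phi_L(z\cdot x)\,d\sigma(x)=p(z). \tag{5.1}$$
So $p$ lies in the span of the kernels, and $I_Xp=p$. Lemma 4.3, together with (4.2) and (4.4), bounds the Lebesgue constant. This proves assertion 3 and the uniform estimate in assertion 4.

Assertion 2 and (4.4) also give
$$\|I_Xg\|_2^2\le CL^{-d}\sum_{x\in X}|g(x)|^2. \tag{5.2}$$
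Let $f\in H^\gamma$, and let $p$ be its orthogonal projection onto $\mathcal P_{\epsilon L}$. Write $f-p=\sum_{j\ge0}g_j$, where $g_j$ contains the degrees in $(2^j\epsilon L,2^{j+1}\epsilon L]$. Applying (4.5) at scale $2^jL$ gives, for any $c$-separated set $X'$,
$$\|f-p\|_2+\Big(L^{-d}\sum_{x\in X'}|(f-p)(x)|^2\Big)^{1/2}\le C\sum_j2^{jd/2}\|g_j\|_2\le C_\gamma L^{-\gamma}\|f\|_{H^\gamma}. \tag{5.3}$$
Since $f-I_Xf=(f-p)-I_X(f-p)$, the $L^2$ estimate follows from (5.2) and (5.3). ∎

*Proof of Theorem 3.4.* We first treat a single block. Let $X'=\{x':x\in X\}$ satisfy $\varrho(x,x')\le\theta$, and put
$$\Delta^2=L^{-d}\sum_x\varrho(x,x')^2.$$
By (4.2) and Schur's test, both $\Phi_{X'}$ and $(\phi_L(x'\cdot y))_{x,y\in X}$ differ from $\Phi_X$ by at most $C\theta$ in operator norm. Fix $\theta$, depending only on $d$, so small that both matrices are uniformly well-conditioned and $2\theta/L<q_X$. Then (5.2) holds for interpolation at $X'$, whether the kernels are centered at $X'$ or at $X$.

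With centers at $X$, the identity (5.1) shows that $\mathcal P_{\epsilon L}$ is still reproduced. With centers at $X'$, we compare $p\in\mathcal P_{\epsilon L}$ with
$$\tilde p(z)=\sum_x\omega_xp(x)\phi_L(z\cdot x'),$$
which satisfies $I_{X'}\tilde p=\tilde p$. By (5.1) and (4.2),
$$|(p-\tilde p)(z)|\le C\|p\|_\infty\sum_x\varrho(x,x')(1+\varrho(z,x))^{-d-1}.$$
Now (4.4) and (5.2) give $\|p-I_{X'}p\|_2\le C\Delta\|p\|_\infty$. Combining this with (5.3) and the Sobolev embedding, we obtain
$$\|f^*-I_{X'}f^*\|_2^2\le C(L^{-2\gamma}+\Delta^2)\|f^*\|_{H^\gamma}^2. \tag{5.4}$$
The term $\Delta^2$ is absent when the centers are at $X$. All these bounds are invariant under rotations.

By (5.2), the interpolated noise on each block has squared norm at most $CM^2$. These contributions are independent and centered, so the variance of $\overline f_D$ is at most $CM^2/m$. By convexity, its squared bias is at most the average of (5.4) over the blocks. This proves (a).

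For (b) and (c), it remains to find disjoint blocks in $\Lambda$ that are $\theta$-perturbations of rotated copies of $X$ and satisfy
$$\frac1m\sum_j\Delta_j^2\le CL^2N^{-2/d}. \tag{5.5}$$

In the rest of the proof, radii are geodesic. By quasi-uniformity, every cap of radius $t\in[C_1N^{-1/d},\pi]$ contains at least $c_1Nt^d$ points of $\Lambda$. We enlarge $C_1$ so that $c_1C_1^d\ge2$. Consider the radii $t_i=2^{-i}\theta/L$, $i\ge0$, that are at least $C_1N^{-1/d}$. For small $c_\tau$, the radius $t_0$ is among them.

Let $R_1,\dots,R_m$ be independent Haar rotations, and call the points $R_jx$, $x\in X$, *targets*. Call $t_i$ *good* for a target $z$ if the cap of radius $2t_i$ about $z$ contains at most $c_1Nt_i^d$ targets. Each copy $R_jX$ has at most one point in this cap. Hence $t_0$ is always good when $c_\tau$ is small.

Given $z$, the number of other targets in the cap is binomial, with mean at most $Cc_\tau Nt_i^d$. For small $c_\tau$, Chernoff's bound gives
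$$\mathbf P(t_i\text{ is not good for }z)\le\exp(-c_1Nt_i^d/4).$$
Summing over the dyadic radii shows that the smallest good radius $t(z)$ satisfies $\mathbf E\,t(z)^2\le CN^{-2/d}$. Fix rotations for which $\sum_zt(z)^2\le Cm|X|N^{-2/d}$.

Process the targets in increasing order of $t(z)$, and give each an unused point of $\Lambda$ within distance $t(z)$. Such a point exists. Any point of this cap that is already in use was given to another target within $2t(z)$ of $z$, and there are at most $c_1Nt(z)^d-1$ such targets.

Let $\Lambda_j$ consist of the points given to $R_jX$. These blocks are disjoint, they are $\theta$-perturbations of the rotated copies, and they satisfy (5.5). ∎

## References

[1] S. Avesani, A. Iske, M. Multerer, and T. Wenzel, *Greedy multiscale kernel algorithms*, arXiv:2610.21615 (2026).

[2] A. Beurling, *Collected Works, Vol. 2: Harmonic Analysis*, Birkhäuser, 1989.

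[3] A. Bondarenko, D. Radchenko, and M. Viazovska, *Optimal asymptotic bounds for spherical designs*, Ann. of Math., 178 (2013), pp. 443–452.

[4] G. Brown and F. Dai, *Approximation of smooth functions on compact two-point homogeneous spaces*, J. Funct. Anal., 220 (2005), pp. 401–423.

[5] M. D. Buhmann, *Multivariate cardinal interpolation with radial-basis functions*, Constr. Approx., 6 (1990), pp. 225–255.

[6] X. Chen and R. S. Womersley, *Existence of solutions to systems of underdetermined equations and spherical designs*, SIAM J. Numer. Anal., 44 (2006), pp. 2326–2341.

[7] Z. Cheng and D. Yu, *Positive cubature on $S^2$: low-degree rigidity and uniform bounds*, arXiv:2609.40210 (2026).

[8] J. H. Conway and N. J. A. Sloane, *Sphere Packings, Lattices and Groups*, 3rd ed., Springer, 1999.

[9] H. Feng, S.-B. Lin, and D.-X. Zhou, *Radial basis function approximation with distributively stored data on spheres*, arXiv:2112.02499 (2021).

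[10] E. Fuselier, T. Hangelbroek, F. J. Narcowich, J. D. Ward, and G. B. Wright, *Localized bases for kernel spaces on the unit sphere*, SIAM J. Numer. Anal., 51 (2013), pp. 2538–2562.

[11] L. M. Graves, *Some mapping theorems*, Duke Math. J., 17 (1950), pp. 111–114.

[12] T. Hangelbroek, F. J. Narcowich, and J. D. Ward, *Kernel approximation on manifolds I: bounding the Lebesgue constant*, SIAM J. Math. Anal., 42 (2010), pp. 1732–1760.

[13] K. Hesse, I. H. Sloan, and R. S. Womersley, *Radial basis function approximation of noisy scattered data on the sphere*, Numer. Math., 137 (2017), pp. 579–605.

[14] S. Jaffard, *Propriétés des matrices "bien localisées" près de leur diagonale et quelques applications*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 7 (1990), pp. 461–476.

[15] Q. T. Le Gia, I. H. Sloan, and H. Wendland, *Multiscale analysis in Sobolev spaces on the sphere*, SIAM J. Numer. Anal., 48 (2010), pp. 2065–2090.

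[16] S.-B. Lin, X. Sun, and D. Wang, *Distributed uncertainty quantification of kernel interpolation on spheres*, arXiv:2310.16384 (2023).

[17] S.-B. Lin, Y. G. Wang, and D.-X. Zhou, *Distributed filtered hyperinterpolation for noisy data on the sphere*, SIAM J. Numer. Anal., 59 (2021), pp. 634–659.

[18] J. Marzo, *Marcinkiewicz–Zygmund inequalities and interpolation by spherical harmonics*, J. Funct. Anal., 250 (2007), pp. 559–587.

[19] H. N. Mhaskar, F. J. Narcowich, J. Prestin, and J. D. Ward, *$L^p$ Bernstein estimates and approximation by spherical basis functions*, Math. Comp., 79 (2010), pp. 1647–1679.

[20] H. N. Mhaskar, F. J. Narcowich, and J. D. Ward, *Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature*, Math. Comp., 70 (2001), pp. 1113–1130.

[21] F. J. Narcowich, P. Petrushev, and J. D. Ward, *Localized tight frames on spheres*, SIAM J. Math. Anal., 38 (2006), pp. 574–594.

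[22] F. J. Narcowich, X. Sun, J. D. Ward, and H. Wendland, *Direct and inverse Sobolev error estimates for scattered data interpolation via spherical basis functions*, Found. Comput. Math., 7 (2007), pp. 369–390.

[23] R. Schaback, *Error estimates and condition numbers for radial basis function interpolation*, Adv. Comput. Math., 3 (1995), pp. 251–264.

[24] R. Schaback, *Small errors imply large instabilities*, arXiv:2203.04593 (2022).

[25] C. J. Stone, *Optimal global rates of convergence for nonparametric regression*, Ann. Statist., 10 (1982), pp. 1040–1053.

[26] G. Strang and G. Fix, *A Fourier analysis of the finite element variational method*, in Constructive Aspects of Functional Analysis, Cremonese, 1973, pp. 793–840.

[27] Z. Sun, W. Gao, and X. Sun, *Spherical quasi-interpolation using scaled zonal kernels*, arXiv:2408.14803 (2024).

[28] *Spherical $t$-designs on $\mathbb S^2$ with exactly $(t+1)^2$ points*, arXiv:2612.37120 (2026).
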